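\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\GGI}{\mathtt{GGI}_{\bm\lambda}}
\newcommand{\rk}{\mathtt{rk}}
\newcommand{\Top}{\mathtt{Top}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\dd}{\mathbf{d}}

\title{Generalized Gini Indices in Stable Marriage Problems: Strong NP-Hardness, a Faster Approximation Scheme and Fixed-Parameter Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search for a stable marriage between $n$ men and $n$ women that minimizes a Generalized Gini Index (GGI) of the disutilities, for non-negative non-increasing weights of which $K$ are non-zero. Gilbert and Spanjaard proved NP-hardness, and gave a 2-approximation and an exact algorithm in $O(2^Kn^{2K+4})$. We improve all three results. The problem is strongly NP-hard even for the classical Gini weights applied to ranks. It can be approximated within $1+\varepsilon$ in time $(2K)^{O(1/\sqrt\varepsilon)}n^5$. It can be solved exactly in time $2^{O(K)}K^{6K}n^3$, and is thus fixed-parameter tractable in $K$. Under the Satisfiability Hypothesis, neither of the exponents $1/\sqrt\varepsilon$ and $K$ can be lowered by a polynomial factor. The parametrized problem becomes W[1]-hard if the zero weights are replaced by equal positive weights.
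\end{abstract}

\section{Introduction}

In the model of \cite{gale1962college}, each of $n$ men and $n$ women ranks the agents of the other side. A marriage is \emph{stable} when no man and woman would both gain by leaving their partners for each other. This model underlies many centralized procedures for assigning students to schools or doctors to hospitals. Stable marriages always exist, but an instance may have many, and the one found by the Gale--Shapley algorithm is the worst of them for every agent of one side.

This leads to the question of selecting a \emph{fair} stable marriage. One can minimize in polynomial time the sum of the agents' disutilities \citep{ilg1987}, the largest disutility \citep{gusfield1987}, or the gap between the best-off and the worst-off agent \citep{sheng2026}. Equalizing the totals of the two sides is NP-hard \citep{kato1993}. A \emph{Generalized Gini Index} (GGI) sorts the disutilities and takes a weighted sum in which the worse-off agents receive the larger weights \citep{weymark1981}. The sum and the maximum are its two extreme cases.

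\begin{ex}\label{ex:cyclic}
Take $n=4$, with indices modulo 4. For $s=1,\dots,4$, man $m_i$ gives rank $s$ to woman $w_{i+s}$, who gives him rank $5-s$. The stable marriages are $\x^1,\dots,\x^4$, where $\x^s$ matches each $m_i$ with $w_{i+s}$. With the weights $(15,13,\dots,1)/64$ we obtain:
\begin{center}
\begin{tabular}{cccc}
\hline
marriage & sorted ranks & sum & GGI\\
\hline
$\x^1,\x^4$ & $(4,4,4,4,1,1,1,1)$ & 20 & 3.25\\
$\x^2,\x^3$ & $(3,3,3,3,2,2,2,2)$ & 20 & 2.75\\
\hline
\end{tabular}
\end{center}
The sum does not separate the four marriages, whereas the GGI selects the two balanced ones.
\end{ex}

The minimization of a GGI over stable marriages was introduced by \cite{gs2018}, who obtained three results. They proved NP-hardness, using exponentially large weights and a specially designed disutility function. They gave a 2-approximation by rounding a continuous relaxation. Finally, they gave an exact algorithm in $O(2^Kn^{2K+4})$, where $K$ is the number of non-zero weights.

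The same criterion has been studied in approximation algorithms under the name of \emph{ordered norm} \citep{aouad2019,byrka2018,cs2019}. From the techniques of this literature, \citet[Theorem~C.5]{chen2025} derive a polynomial time approximation scheme for the ordered norm version of any problem whose min-sum version is polynomial. Their theorem applies to stable marriages, so a ratio of $1+\varepsilon$ is already available, in time $(n/\varepsilon)^{O(1/\varepsilon)}$. This is the bound with which our scheme should be compared. We know of no later improvement of the hardness result or of the exact algorithm.

Our results, for non-negative non-increasing weights, are the following.
\begin{itemize}
\item An optimal stable marriage can be computed in time $2^{O(K)}K^{6K}n^3$ (Theorem~\ref{thr:fpt}). The degree of the polynomial drops from $2K+4$ to 3, which moves the problem from the class XP to the class FPT. This is our main result.
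\item A $(1+\varepsilon)$-approximation can be computed in time $(2K)^{O(1/\sqrt\varepsilon)}n^5$. For the classical Gini weights, time $(2/\varepsilon)^{O(1/\sqrt\varepsilon)}n^5\log n$ suffices (Theorem~\ref{thr:ptas}).
\item For the classical Gini weights applied to ranks, the problem is strongly NP-hard, and it has no fully polynomial approximation scheme unless P${}={}$NP. Under the Satisfiability Hypothesis, the exponents $K$ and $(1/\varepsilon)^{1/2}$ above cannot be replaced by $K^{1-\delta}$ and $(1/\varepsilon)^{1/2-\delta}$ (Theorem~\ref{thr:hard}).
\item The weights $(\kappa,\dots,2,1,0,\dots,0)$ give a problem that is FPT in $\kappa$, but adding 1 to every weight makes it W[1]-hard (Theorem~\ref{thr:w1}).
\end{itemize}

Section~\ref{sec:def} sets out the problem and the known facts that we use. The hardness results are in Section~\ref{sec:hard}, the approximation scheme in Section~\ref{sec:approx}, and the exact algorithm in Section~\ref{sec:fpt}.

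\section{The GGI Stable Marriage Problem}\label{sec:def}

There are $n$ men and $n$ women, hence $N=2n$ agents, with strict and complete preference lists. We write $[n]=\{1,\dots,n\}$. A marriage is a perfect matching between men and women. A man and a woman \emph{block} it if each prefers the other to his or her partner, and it is stable if no pair blocks it. We denote by $\rk(a,\x)$ the rank that agent $a$ gives to his or her partner in $\x$. Given an increasing function $d:[n]\to\mathbb{Q}_{\ge0}$, the \emph{disutility vector} $\dd(\x)$ has the $N$ components $d(\rk(a,\x))$.

\begin{defi}
Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be rational weights with $\lambda_1>0$. For a vector $\z$ with sorted components $z^\downarrow_1\ge\dots\ge z^\downarrow_N$, set
\[
\GGI(\z)=\sum_{i=1}^N\lambda_iz_i^\downarrow .
\]
We write $K=\max\{i:\lambda_i>0\}$. The \emph{classical Gini weights} are $\lambda_i=(2(N-i)+1)/N^2$; they sum to 1.
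\end{defi}

\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{GGI Stable Marriage (GGISM)}\\
\emph{INSTANCE:} The preference lists, the weights $\bm\lambda$ and the function $d$.\\
\emph{SOLUTION:} A marriage $\x$ with no blocking pair.\\
\emph{MEASURE:} $\GGI(\dd(\x))$, to be made as small as possible.}}

\medskip
Running times count arithmetic operations and comparisons, always on numbers of polynomial length. Both of our algorithms use the representation of stable marriages by \emph{rotations}. A subset of a poset is \emph{closed} if it contains all predecessors of its elements.

\begin{fact}[\citealp{il1986,gi1989}]\label{fact:rot}
The stable marriages correspond bijectively to the closed subsets of the rotation poset. The rotations involving a given agent form a chain, and the agent's partner is determined by the initial segment of this chain that lies in the closed set. Each rotation makes its men worse off and its women better off. The rotations have total size $O(n^2)$. They can be computed in $O(n^2)$, together with a digraph with $O(n^2)$ arcs whose transitive closure is the poset.
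\end{fact}

In particular, for arbitrary costs on man--woman pairs, a stable marriage of minimum total cost is given by a minimum cut in a network with $O(n^2)$ nodes and arcs \citep{ilg1987}. A minimum cut can be found in time proportional to the number of nodes times the number of arcs \citep{orlin2013}, which is $O(n^4)$ here.

\section{Complexity of the GGISM Problem}\label{sec:hard}

Throughout this section $d(i)=i$. Our two reductions share one construction. From \cite{gs2018} we borrow the use of fictitious agents to pin pairs of agents to known positions of the sorted vector. Forcing a precedence by a potential blocking pair goes back to \cite{il1986}.

\paragraph{Blocks.}
A \emph{block} of size $b$ with $\nu$ stages, where $2\le\nu\le b$, consists of men $m_1,\dots,m_b$ and women $w_1,\dots,w_b$. It is \emph{at stage} $s\in[\nu]$ when every $m_i$ is matched with $w_{i+s}$ (indices modulo $b$). Each member \emph{lists} his or her $\nu$ stage partners, the men preferring lower stages and the women higher stages. Example~\ref{ex:cyclic} is a single block.

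A block is either \emph{primary} or \emph{secondary}. All primary blocks have the same number $\nu$ of stages, and secondary blocks have two. A \emph{condition} is a triple $(B^*,B,p)$ with $B^*$ secondary, $B$ primary and $2\le p\le\nu$; there is at most one for each pair $(B^*,B)$. To implement it, we choose a man $m$ of $B^*$ and a woman $w$ of $B$. Then $m$ also lists $w$, between his two stage partners, and $w$ also lists $m$, between her partners of stages $p$ and $p-1$.

We will prescribe the rank that each block member gives to each stage partner, leaving room for the agents listed because of conditions. To obtain these ranks, we add $F$ fictitious couples whose two members rank each other first, where $F$ is the largest prescribed rank. The gaps in the lists are filled with fictitious agents, and all remaining agents are appended at the end.

\begin{lem}\label{lem:blocks}
A marriage is stable if and only if every fictitious couple is matched, every block is at some stage, and for every condition $(B^*,B,p)$ with $B^*$ at stage 2, block $B$ is at stage $p$ or higher.
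\end{lem}

\begin{proof}
Fictitious couples are matched in every stable marriage, and once matched they belong to no blocking pair. We may therefore ignore them.

Consider a stable marriage. Each man is the first choice of his last-stage partner, so he obtains her or someone he prefers. His partner is thus a woman he lists. The men of a primary block list only women of that block, and hence take all of them. It follows that the men of secondary blocks are also matched with stage partners.

Within a block, let $s$ be the highest stage of a matched pair, say $(m_i,w_{i+s})$. If $s=1$, the block is at stage 1. Otherwise $m_i$ prefers $w_{i+s-1}$ to his partner, so she must prefer her own partner to $m_i$. Her pair then has stage at least $s$, hence exactly $s$, and her partner is $m_{i-1}$. Repeating the argument shows that the whole block is at stage $s$.

Finally, suppose that every block is at some stage. Unlisted pairs do not block. A listed pair inside a block does not block, since the man would need it to have a lower stage than the current one and the woman a higher stage. The pair implementing $(B^*,B,p)$ blocks exactly when $B^*$ is at stage 2 and $B$ is at a stage below $p$.
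\end{proof}

\paragraph{Tests.}
A \emph{test} on two distinct primary blocks $B,B'$ consists of four \emph{windows}. A window is a man and a woman. In the four windows, the man and the woman come respectively from
\[
(B,B'),\quad(B',B),\quad(B',B),\quad(B,B').
\]
A test thus uses two men and two women of each of its blocks. No agent belongs to two windows. We number all windows $1,\dots,J$, test after test and in the above order within a test.

Fix an integer $g\ge1$ and let $R_j=(J+1-j)g(\nu+1)$. The man and the woman of window $j$ give their partners of stage $s$ the ranks
\begin{equation}\label{eq:ranks}
R_j+gs\qquad\text{and}\qquad R_j+g(\nu+1-s)
\end{equation}
respectively. Members of primary blocks who are in no window use \eqref{eq:ranks} with $0$ in place of $R_j$. The ranks prescribed in secondary blocks will be at most $g(\nu+1)$. In every stable marriage, window $j$ therefore occupies positions $2j-1$ and $2j$ of the sorted vector.

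\begin{lem}\label{lem:test}
Suppose that $\lambda_i-\lambda_{i+1}=h$ for $1\le i<2J$. If $B$ and $B'$ are at stages $s$ and $s'$, the agents of a test on $B,B'$ contribute
\[
2hg\,|s+s'-\nu-1|
\]
to the GGI, plus a constant that does not depend on the stable marriage.
\end{lem}

\begin{proof}
If the agents of window $j$ have ranks $r$ and $r'$, they contribute $\mu_j(r+r')+\frac h2|r-r'|$, where $\mu_j=(\lambda_{2j-1}+\lambda_{2j})/2$. In each of the four windows, $|r-r'|=g|s+s'-\nu-1|$. Moreover $r+r'$ is a constant plus $\pm g(s-s')$, with successive signs $+,-,-,+$. These terms cancel because $\mu_j-\mu_{j+1}-\mu_{j+2}+\mu_{j+3}=0$.
\end{proof}

The \emph{Satisfiability Hypothesis} (SH) of \cite{sh1990} states that, for every $\delta>0$, the satisfiability of CNF formulas of length $L$ cannot be decided in time $2^{O(L^{1-\delta})}$. Restricting it to 3-CNF formulas gives an equivalent hypothesis, and it is unaffected by the recent refutation of the Exponential Time Hypothesis \citep{mit2026}. We use the following consequence of the quasi-linear PCP theorem \citep{dinur2007} and of the linear-size gadget reductions from Max 3-SAT to Max Cut \citep{py1991}.

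\begin{fact}\label{fact:cut}
There are a constant $\gamma\in(0,1)$ and a polynomial time reduction that maps a 3-CNF formula of length $L$ to an integer $c$ and a loopless multigraph $(V,E)$ with $1\le|E|\le L(\log L)^{O(1)}$, with the following property. If the formula is satisfiable, some bipartition of $V$ leaves at most $c$ edges uncut. Otherwise, every bipartition leaves at least $c+\gamma|E|$ edges uncut.
\end{fact}

\begin{thr}\label{thr:hard}
Restrict GGISM to $d(i)=i$ and the classical Gini weights.
\begin{enumerate}
\item The problem is strongly NP-hard. It has no fully polynomial time approximation scheme unless P${}={}$NP.
\item Assume SH and fix $0<\delta<1/2$. The problem cannot be solved in time $2^{O(K^{1-\delta})}n^{O(1)}$. No algorithm that takes $\varepsilon\in(0,1]$ as part of its input computes a $(1+\varepsilon)$-approximation in time $n^{O((1/\varepsilon)^{1/2-\delta})}$, with implied constants independent of $\varepsilon$.
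\end{enumerate}
\end{thr}

\begin{proof}
Take the multigraph of Fact~\ref{fact:cut} and delete its isolated vertices. For each vertex $v$, create a primary block of size $2\deg(v)$ with $\nu=2$ stages. For each edge, create a test on the blocks of its endpoints. There is no secondary block, and $g=1$. Then $J=4|E|$ and $F=12|E|+2$, so $n=16|E|+2$ and $K=2n$.

By Lemma~\ref{lem:blocks}, the stable marriages correspond to the bipartitions of $V$. Let $U(\x)$ be the number of edges left uncut by $\x$. For $s,s'\in\{1,2\}$, the quantity $|s+s'-3|$ equals 1 if $s=s'$ and 0 otherwise. All agents outside the windows are fictitious and have rank 1. Lemma~\ref{lem:test} with $h=2/N^2$ gives
\[
\GGI(\dd(\x))=C+U(\x)/n^2
\]
for a constant $C$. All numbers in the instance have polynomially bounded numerators and denominators, so the problem is strongly NP-hard. Since $K\le L(\log L)^{O(1)}$, an exact algorithm as in item 2 would decide the formula in time $2^{O(L^{1-\delta/2})}$, contradicting SH.

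The weights sum to 1, so the optimal value is at most $n$. A $(1+\varepsilon)$-approximation $\x$ therefore satisfies $U(\x)\le\min U+\varepsilon n^3$. For $\varepsilon=1/(2n^3)$ it is optimal, which completes item 1. For $\varepsilon=\gamma|E|/(2n^3)=\Theta(|E|^{-2})$, it separates the two cases of Fact~\ref{fact:cut}. A scheme as in item 2 would do this in time $n^{O(|E|^{1-2\delta})}\le2^{O(L^{1-\delta})}$, again contradicting SH.
\end{proof}

The next result shows that, in Section~\ref{sec:fpt}, it matters that the last $N-K$ weights are zero and not merely equal.

\begin{thr}\label{thr:w1}
GGISM with $d(i)=i$ and $\bm\lambda=(\kappa+1,\kappa,\dots,2,1,1,\dots,1)$ is W[1]-hard for the parameter $\kappa$.
\end{thr}

\begin{proof}
We reduce from Multicolored Clique, which is W[1]-hard for the parameter $k$ \citep[see][]{cygan2015}. The input is a graph with $k\ge2$ classes of $\nu\ge2$ vertices each, and a set $E$ of edges joining distinct classes. The question is whether there is a clique with one vertex in each class.

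Let $g=|E|+5$. For each class $i$, create two primary blocks $B_i,B'_i$ of size $\nu$ with $\nu$ stages, and a test on them. Set $\kappa=2J=8k$. For each edge $e$, joining vertex $p$ of class $i$ to vertex $p'$ of class $j$, create a secondary block $B^e$ of size 2 with the conditions
\[
(B^e,B_i,p),\quad(B^e,B'_i,\nu+1-p),\quad(B^e,B_j,p'),\quad(B^e,B'_j,\nu+1-p').
\]
Conditions whose last entry is 1 are vacuous and are omitted. The men of $B^e$ have rank $g$ at stage 1 and $2g$ at stage 2. Its women have rank $2g+1$ at stage 1 and $g$ at stage 2. The sum of the ranks in $B^e$ is thus smaller by 2 at stage 2. Each agent takes part in at most $\max\{4,|E|\}\le g-1$ conditions, so the prescribed ranks leave enough room.

All agents outside the windows have weight 1. In a primary block these are $\nu-2$ men and $\nu-2$ women, whose ranks have a constant sum. Let $s_i,s_i'$ be the stages of $B_i,B_i'$, and let $Z$ be the number of secondary blocks at stage 2. By Lemma~\ref{lem:test} with $h=1$,
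\[
\GGI(\dd(\x))=C+2g\sum_{i=1}^k|s_i+s'_i-\nu-1|-2Z,
\]
where the constant $C$ can be computed by evaluating one stable marriage.

If $s_i+s_i'\neq\nu+1$ for some $i$, this value exceeds $C$. Otherwise, by Lemma~\ref{lem:blocks}, the block $B^e$ above may be at stage 2 exactly when $s_i=p$ and $s_j=p'$. The largest possible $Z$ is then the number of edges among the vertices $s_1,\dots,s_k$ of the respective classes. Hence the optimum is at most $C-k(k-1)$ if and only if the required clique exists.
\end{proof}

\section{A $(1+\varepsilon)$-approximation Algorithm}\label{sec:approx}

Let $\Top_k(\z)$ be the sum of the $k$ largest components of $\z$, and let $c_k=\lambda_k-\lambda_{k+1}\ge0$, with $\lambda_{N+1}=0$. Then $\GGI=\sum_{k\le K}c_k\Top_k$. Following \cite{ot2003}, we bound each term by means of a threshold $\theta$. Writing $y^+=\max\{y,0\}$, we have
\begin{equation}\label{eq:proxy}
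H_k(\theta,\z):=k\theta+\sum_i(z_i-\theta)^+\ \ge\ \Top_k(\z).
\end{equation}
If $\z$ is non-increasing and $\theta\ge z_k$, the error is
\begin{equation}\label{eq:error}
H_k(\theta,\z)-\Top_k(\z)=\sum_{i\le k}(\theta-z_i)^+ .
\end{equation}
For fixed thresholds $\theta_1,\dots,\theta_K$, the function $\sum_kc_kH_k(\theta_k,\dd(\x))$ is a constant plus a sum of costs of the pairs of $\x$. It can therefore be minimized over the stable marriages in $O(n^4)$.

Enumerating threshold vectors is the method of \cite{aouad2019}, \cite{byrka2018} and \cite{cs2019}. Our gain comes from a shorter list of vectors. The error \eqref{eq:error} is at most a number of positions times a difference of values, so it suffices to make their \emph{product} of order $\varepsilon$. The exponent $1/2$ arises in the same way in the metric entropy of convex functions \citep{bronshtein1976}.

Fix an integer $q\ge1$. A \emph{grid} of an interval is obtained by cutting it into $q$ equal \emph{parts}, and then cutting the $j$-th part into $s_j\ge1$ equal \emph{cells}, where $\sum_js_j\le2q$. There are $\binom{2q}{q}\le4^q$ grids.

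For an integer $P\ge1$ and a number $A>0$, we define a set $\Theta(P,A)$ of sequences $(\theta_k)_{P\le k<2P}$. Choose a grid of $[P,2P)$, with parts and cells closed on the left and open on the right, and a grid of $[0,A]$. To each cell of the first grid assign a cell endpoint of the second, in a non-increasing way. Let $\theta_k$ be the value assigned to the cell containing $k$. The number of choices gives
\[
|\Theta(P,A)|\le4^q\cdot4^q\cdot\tbinom{4q}{2q}\le2^{8q}.
\]
We call \emph{scales} the powers of two $P\le K$.

\medskip
\noindent{\sc Grid Algorithm}
\begin{enumerate}
\item Set $q=\lceil\sqrt{8/\varepsilon}\,\rceil$.
\item List the zero vector and all vectors $(\theta_1,\dots,\theta_K)$ obtained as follows. Choose a positive $A_1\in\{d(1),\dots,d(n)\}$, and $A_{P}\in\{A_{P/2},A_{P/2}/2\}$ for each scale $P>1$. Concatenate one member of $\Theta(P,A_P)$ for each scale $P$, and keep the first $K$ entries.
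\item For each listed vector, compute a stable marriage minimizing $\sum_kc_kH_k(\theta_k,\dd(\x))$. Among these marriages, return one of smallest GGI.
\end{enumerate}

\begin{lem}\label{lem:grid}
Let $\z$ be a non-negative non-increasing vector, extended by zeros, and let $A>0$ satisfy $A\ge z_P$. Some member of $\Theta(P,A)$ satisfies
\[
H_k(\theta_k,\z)\le\Top_k(\z)+4PA/q^2\qquad\text{for all }P\le k<2P.
\]
\end{lem}

\begin{proof}
Let $v_j$ be the difference between the largest and the smallest $z_i$ over the integers $i$ in the $j$-th part of $[P,2P)$, with $v_j=0$ if there are none. Cut this part into $s_j=1+\lfloor qv_j/A\rfloor$ cells. Let $p_l$ be the number of indices $i<2P$ with $(l-1)A/q<z_i\le lA/q$. Cut the $l$-th part of $[0,A]$ into $s'_l=1+\lfloor qp_l/(2P)\rfloor$ cells. Since $\sum_jv_j\le A$ and $\sum_lp_l\le2P$, these are two grids, and
\[
v_j<s_jA/q,\qquad p_l<2Ps'_l/q .
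\]

Given $k$, let $k'$ be the smallest integer in its cell, and let $\theta_k$ be the smallest endpoint of the second grid that is at least $z_{k'}$. This sequence belongs to $\Theta(P,A)$. As $\theta_k\ge z_k$, Equation~\eqref{eq:error} applies. We split its sum at $k'$.

The terms with $i\le k'$ vanish if $\theta_k=z_{k'}$. Otherwise $z_{k'}$ is interior to a cell, say of the $l$-th part. A non-zero term has $z_{k'}\le z_i<\theta_k$, so $z_i$ is interior to the same cell. These terms sum to at most $p_l\cdot A/(qs'_l)\le2PA/q^2$.

Let $k$ lie in the $j$-th part. There are at most $P/(qs_j)$ terms with $k'<i\le k$. Each is at most $A/q+v_j\le2s_jA/q$. These terms also sum to at most $2PA/q^2$.
\end{proof}

\begin{thr}\label{thr:ptas}
For $0<\varepsilon\le1$, {\sc Grid Algorithm} returns a $(1+\varepsilon)$-approximation for GGISM in time $(2K)^{O(1/\sqrt\varepsilon)}n^5$. For the classical Gini weights and any disutility function, a $(1+\varepsilon)$-approximation can be computed in time $(2/\varepsilon)^{O(1/\sqrt\varepsilon)}n^5\log n$.
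\end{thr}

\begin{proof}
There are at most $\log_2(2K)$ scales. Step 2 therefore lists at most $1+n(2K)^{8q+1}$ vectors, which gives the running time.

Let $\z$ be the sorted disutility vector of an optimal marriage. If $\z=\mathbf 0$, the zero thresholds yield an optimal marriage. Otherwise, let $a_P=\Top_P(\z)/P$, and let $A_P$ be the smallest number of the form $z_12^{-e}$, with $e\ge0$ an integer, that is at least $a_P$. Then $A_1=z_1$ and $z_P\le a_P\le A_P<2a_P$. Since $a_{P/2}/2\le a_P\le a_{P/2}$, we have $A_P\in\{A_{P/2},A_{P/2}/2\}$. These numbers are thus among the choices of Step 2. By Lemma~\ref{lem:grid}, some listed vector satisfies, for every scale $P$ and every $k\le K$ in $[P,2P)$,
\[
H_k(\theta_k,\z)\le\Top_k(\z)+8\,\Top_P(\z)/q^2\le(1+\varepsilon)\Top_k(\z).
\]
Let $\x$ be the marriage computed for this vector. By \eqref{eq:proxy} and the choice of $\x$,
\[
\GGI(\dd(\x))\le\sum_kc_kH_k(\theta_k,\dd(\x))\le\sum_kc_kH_k(\theta_k,\z)\le(1+\varepsilon)\GGI(\z).
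\]

For the classical Gini weights, the small scales can be skipped. Let $P_0$ be the largest power of two not exceeding $\max\{1,\varepsilon N/2\}$. Set $\theta_k=0$ for $k<P_0$ and start the enumeration at scale $P_0$. As $a_{P_0}\ge z_1/P_0$, it suffices to try for $A_{P_0}$ the $O(n\log n)$ positive numbers $d(r)2^{-e}$ with $r\in[n]$ and $0\le e\le\log_2P_0$. At most $\log_2(8/\varepsilon)$ scales remain, so $O(n\log n)\,(8/\varepsilon)^{8q+1}$ vectors are listed. Since $c_k\le2/N^2$,
\[
\sum_{k<P_0}c_kH_k(0,\z)\le\frac{2(P_0-1)}{N^2}\sum_iz_i\le\frac{\varepsilon}{N}\sum_iz_i\le\varepsilon\,\GGI(\z),
\]
where the last step is Chebyshev's sum inequality. The ratio is thus $1+2\varepsilon$, and it remains to halve $\varepsilon$.
\end{proof}

\section{The GGI Stable Marriage Problem with Few Non-zero Weights}\label{sec:fpt}

The algorithm of \cite{gs2018} enumerates the $K$ worst-off agents together with their partners. Both the choice of the agents and the choice of their ranks can range over $n^{\Theta(K)}$ possibilities, and we must avoid both enumerations. We first show that, once the $K$-th largest rank is known, the agents above it can be sought among $2K^2$ candidates. We then show that their ranks can be optimized with $K^{O(K)}$ minimum cuts.

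\paragraph{Caps on the ranks.}
A \emph{cap vector} $\uu$ assigns a number $u_a\in[n]$ to each agent $a$. It is \emph{realizable} if some stable marriage $\x$ has $\rk(a,\x)\le u_a$ for all $a$. For agents $a,b$ of opposite sexes and $p\in[n]$, let
\[
f_{ab}(p)=\min\{\rk(a,\x):\x\text{ stable},\ \rk(b,\x)\le p\},
\]
with $f_{ab}(p)=n+1$ if there is no such marriage. In Example~\ref{ex:cyclic}, $f_{ab}(p)=5-p$. The function $f_{ab}$ is non-increasing. The inequalities $u_a\ge f_{ab}(u_b)$ and $u_b\ge f_{ba}(u_a)$ are equivalent, since both say that the caps of $a$ and $b$ can be met together.

\begin{lem}\label{lem:helly}
A cap vector $\uu$ is realizable if and only if $u_a\ge f_{ab}(u_b)$ for all $a,b$ of opposite sexes. All functions $f_{ab}$ can be tabulated in $O(n^3)$. A stable marriage meeting a given realizable cap vector can then be found in $O(n^2)$.
\end{lem}

\begin{proof}
The condition is clearly necessary. Let $m$ be a man who has rank at most $p$ in some stable marriage. Delete from the poset the rotations that move $m$ to a rank above $p$, and all their successors. The remaining set $R(m,p)$ is the largest closed set in which $m$ has rank at most $p$. By Fact~\ref{fact:rot}, it gives every woman $w$ the rank $f_{wm}(p)$.

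Suppose that the condition holds. Then all sets $R(m,u_m)$ are defined. Their intersection is closed and meets the caps of the men. The rotations involving a woman $w$ form a chain, and the intersection contains the shortest of the initial segments contained in the sets $R(m,u_m)$. Her rank is therefore $\max_mf_{wm}(u_m)\le u_w$. This proves sufficiency, and the formula gives the marriage in $O(n^2)$.

To build the tables, fix $m$ and let $p$ decrease from $n$. The sets $R(m,p)$ shrink, so one traversal of the digraph finds them all. When a rotation is deleted, the rank of each of its women is replaced by the larger of her current rank and her rank just before that rotation. This yields all values $f_{wm}(p)$ in $O(n^2)$ per man. Each $f_{mw}$ is then obtained from $f_{wm}$ in $O(n)$, by the equivalence above.
\end{proof}

\paragraph{A small set of candidates.}
For $\tau\in[n]$, call a cap vector \emph{$\tau$-admissible} if it is realizable, all its entries are at least $\tau$, and fewer than $K$ of them exceed $\tau$. The next argument adapts the matching and high-degree rules for Vertex Cover \citep[see][]{cygan2015}.

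\begin{lem}\label{lem:kernel}
Given $\tau$ and the tables, one can in $O(Kn^2)$ either establish that no $\tau$-admissible vector exists, or find a set $C_\tau$ of at most $2K^2$ agents with the following property. Every $\tau$-admissible vector remains $\tau$-admissible when its entries outside $C_\tau$ are lowered to $\tau$.
\end{lem}

\begin{proof}
Let $G_\tau$ be the graph that joins agents $a,b$ of opposite sexes when $f_{ab}(\tau)>\tau$. In a $\tau$-admissible vector, every edge has an endpoint with cap above $\tau$. Compute a maximal matching of $G_\tau$. If it has at least $K$ edges, there is no $\tau$-admissible vector. Otherwise its endpoints form a set $S$ of at most $2(K-1)$ agents that meets every edge.

For each $a\in S$, mark $K$ agents $b$ of the opposite sex with the largest values $f_{ab}(\tau)$, or all of them if $n<K$. Let $C_\tau$ consist of $S$ and the marked agents. Its size is at most $2(K-1)(K+1)$.

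Let $\uu$ be $\tau$-admissible and let $\uu'$ be the lowered vector. By Lemma~\ref{lem:helly}, it is enough to check that $u'_a\ge f_{ab}(\tau)$ whenever $b\notin C_\tau$ and $a$ is of the opposite sex. If $ab$ is not an edge, then $f_{ab}(\tau)\le\tau\le u_a'$. If it is an edge, then $a\in S$. Since $b$ is unmarked, $K$ other agents were marked for $a$, and one of them, say $b'$, has $u_{b'}=\tau$. Hence
\[
u'_a=u_a\ge f_{ab'}(\tau)\ge f_{ab}(\tau).\qedhere
\]
\end{proof}

\paragraph{Systems of links.}
Once the worst-off agents and their order are chosen, finding their best caps is a problem of the following kind.

\begin{defi}
Let $t_1,\dots,t_k$ be variables with values in $[n]$. A \emph{link} between distinct variables $t_i,t_j$, with signs $\alpha,\beta\in\{-1,+1\}$, is a set of allowed pairs of values such that an allowed pair remains allowed when $\alpha t_i$ or $\beta t_j$ increases. Its \emph{parity} is $-\alpha\beta$. A \emph{system} consists of a domain $D_i\subseteq[n]$ for each variable and a collection of links. A family of systems \emph{covers} a system if the union of their solution sets equals its solution set.
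\end{defi}

For instance, $t_i\ge t_j$ is a link of parity $+1$, and $t_i\ge f_{ab}(t_j)$ is a link of parity $-1$. Links are stored as $n\times n$ tables. The intersection of two links with the same variables and the same signs is a link, so four links per pair of variables always suffice.

\begin{prop}\label{prop:links}
Consider a system with $k\ge1$ variables and at most four links per pair, and arbitrary cost functions $\psi_i:[n]\to\mathbb{Q}_{\ge0}$. In time $2^{O(k)}k^{4k}n^2$, one can find a solution minimizing $\sum_i\psi_i(t_i)$, or report that there is no solution.
\end{prop}

Feasibility of such systems reduces to 2-SAT, as in \cite{agrawal2020}. With the same encoding, fixed-parameter tractability of the minimization can be deduced from the flow-augmentation algorithm of \cite{kkpw2022} for Weighted Almost 2-SAT. We give a direct deterministic proof, which yields the dependence $k^{O(k)}$. Its first step reduces the number of links from quadratic to linear, in the manner of vertical decompositions in computational geometry \citep{cegs1991}.

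\begin{lem}\label{lem:sparse}
Every system with $k$ variables can be covered by at most $(2k)^{2k}$ systems with at most $2k$ links each.
\end{lem}

\begin{proof}
We process the variables $t_k,t_{k-1},\dots,t_2$ in turn. When $t_j$ is reached, we consider only the links among $t_1,\dots,t_j$. By intersecting links and adding trivial ones, we may assume that there is exactly one for each pair of these variables and each choice of signs.

A link in which $t_j$ has sign $+1$ is a lower bound $t_j\ge\ell(t_i)$, where $\ell:[n]\to[n+1]$ is non-decreasing or non-increasing. A link in which $t_j$ has sign $-1$ is likewise a monotone upper bound, with values in $\{0,\dots,n\}$. There are $2(j-1)$ bounds of each kind. We branch on which lower bound is the largest and which upper bound is the smallest.

In the branch that selects $t_j\ge\ell(t_i)$, we keep this link and replace every other lower bound $t_j\ge\ell'(t_{i'})$ by
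\[
\ell(t_i)\ge\ell'(t_{i'}).
\]
If $i\neq i'$, this is a link between two earlier variables, because $\ell$ and $\ell'$ are monotone. If $i=i'$, it is a restriction of $D_i$. The upper bounds are treated symmetrically. The constraints of each branch imply the former constraints. Conversely, every former solution satisfies a branch that selects its largest lower bound and its smallest upper bound. The branches therefore cover the system.

Two links remain between $t_j$ and the earlier variables, and later steps do not involve $t_j$. In the end there are at most $\prod_{j=2}^k(2j-2)^2$ systems, each with at most $2(k-1)$ links.
\end{proof}

Call a system \emph{balanced} if there are signs $\sigma_1,\dots,\sigma_k$ such that every link between $t_i$ and $t_j$ has parity $\sigma_i\sigma_j$. By propagating signs along a spanning forest, one finds either such signs or a cycle of links, possibly of length two, whose parities have product $-1$.

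\begin{lem}\label{lem:balance}
Every system with $k$ variables and $e$ links can be covered by at most $(2k+1)^e$ balanced systems with at most $e$ links each.
\end{lem}

\begin{proof}
By induction, it suffices to cover an unbalanced system by at most $2k+1$ systems with one link fewer.

Call \emph{cut points} the numbers $\frac12,\frac32,\dots,n+\frac12$. Consider a link between $t_i$ and $t_j$ with signs $\alpha,\beta$. For every cut point $y$, there is a cut point $\varphi(y)$ such that:
\begin{itemize}
\item all pairs with $\alpha(t_i-y)>0$ and $\beta(t_j-\varphi(y))>0$ are allowed;
\item no pair with $\alpha(t_i-y)<0$ and $\beta(t_j-\varphi(y))<0$ is allowed.
\end{itemize}
To see this, assume by reflection that $\alpha=\beta=+1$. The link then reads $t_j\ge\ell(t_i)$ with $\ell:[n]\to[n+1]$ non-increasing. Set $\ell(n+1)=1$ and take $\varphi(y)=\ell(y+\frac12)-\frac12$.

We call the first of these two sets of pairs the \emph{safe quadrant} of the link at $y$. An allowed pair outside it lies in neither set, and therefore satisfies
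\begin{equation}\label{eq:sign}
\operatorname{sgn}(t_j-\varphi(y))=-\alpha\beta\,\operatorname{sgn}(t_i-y).
\end{equation}

Take a cycle of $r\le k$ links whose parities have product $-1$, and let $t$ be one of its variables. Starting from a cut point $y$ for $t$, apply the maps $\varphi$ successively around the cycle. This produces $r$ safe quadrants and ends with a cut point $\Phi(y)$ for $t$. By \eqref{eq:sign}, a solution that avoids these $r$ quadrants has $\operatorname{sgn}(t-\Phi(y))=-\operatorname{sgn}(t-y)$. Its value of $t$ is thus strictly between $y$ and $\Phi(y)$.

Let $y$ be the largest cut point with $\Phi(y)\ge y$; it exists because $\Phi(\frac12)\ge\frac12$. If $y=n+\frac12$, then $\Phi(y)=y$, and every solution lies in one of the $r$ quadrants produced from $y$. Otherwise $\Phi(y+1)<y+1$. A solution that avoids the $2r$ quadrants produced from $y$ and from $y+1$ then has $y<t<y+1$, that is, $t=y+\frac12$.

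We create one branch for each of these quadrants. In it, the two domains concerned are restricted to the quadrant, and the link, which now holds automatically, is deleted. If $y<n+\frac12$, we add a branch in which the domain of $t$ is intersected with $\{y+\frac12\}$. In this branch, one link containing $t$ is replaced by the restriction that it imposes on the domain of its other variable. These at most $2r+1$ branches cover the system, and each has one link fewer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:links}]
Lemmas~\ref{lem:sparse} and~\ref{lem:balance} cover the system by at most $(2k)^{2k}(2k+1)^{2k}$ balanced systems with at most $2k$ links each. The branching has depth $O(k)$, and each of its nodes takes time $k^{O(1)}n^2$.

A balanced system is solved by a standard minimum cut construction \citep[cf.][]{hn1994}. Replace $t_i$ by $n+1-t_i$ whenever $\sigma_i=-1$, and reflect its domain and cost accordingly. Every link now has opposite signs, so it reads $t_i\ge\ell(t_j)$ with $\ell:[n]\to[n+1]$ non-decreasing.

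For each variable, create a path $v_{i,1},\dots,v_{i,n+1}$ from the source $v_{i,1}$ to the sink $v_{i,n+1}$. The arc $(v_{i,p},v_{i,p+1})$ has capacity $\psi_i(p)$ if $p\in D_i$, and infinite capacity otherwise. The reverse arcs have infinite capacity. For each link $t_i\ge\ell(t_j)$ and each $p\in[n]$, add an arc $(v_{j,p},v_{i,\ell(p)})$ of infinite capacity. The finite cuts correspond to the solutions, with $v_{i,p}$ on the source side exactly when $t_i\ge p$, and the capacity of a cut is the cost of its solution. The network has $O(kn)$ nodes and arcs, so a minimum cut takes time $O(k^2n^2)$.
\end{proof}

We now assemble these steps.

\medskip
\noindent{\sc Cap Algorithm}
\begin{enumerate}
\item Tabulate the functions $f_{ab}$.
\item For each $\tau\in[n]$ for which Lemma~\ref{lem:kernel} returns a set $C_\tau$, enumerate the sequences $(a_1,\dots,a_k)$ of distinct agents of $C_\tau$ with $0\le k<K$.
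\item For each such sequence, consider the cap vectors with $u_{a_i}=t_i$ for $i\le k$ and all other entries equal to $\tau$. Among those that are realizable and satisfy $t_1\ge\dots\ge t_k\ge\tau$, if there are any, minimize
\begin{equation}\label{eq:obj}
\sum_{i\le k}\lambda_id(t_i)+d(\tau)\sum_{i>k}\lambda_i .
\end{equation}
\item Return a stable marriage that meets the best cap vector found.
\end{enumerate}

\begin{thr}\label{thr:fpt}
{\sc Cap Algorithm} solves GGISM exactly in time $2^{O(K)}K^{6K}n^3$. In particular, GGISM is fixed-parameter tractable for the number $K$ of non-zero weights.
\end{thr}

\begin{proof}
\emph{Validity.} Call \emph{value} of a cap vector $\uu$ the GGI of the vector $(d(u_a))_a$. In Step 3, the sorted caps are $(t_1,\dots,t_k,\tau,\dots,\tau)$, so \eqref{eq:obj} is the value of $\uu$. Since $d$ is increasing and the weights are non-negative, the value is non-decreasing in each cap. The GGI of the returned marriage is therefore at most the best value found.

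Now let $\x^*$ be optimal, let $\tau$ be its $K$-th largest rank, and set $u_a=\max\{\rk(a,\x^*),\tau\}$. This vector is $\tau$-admissible. Its $K$ largest entries are the $K$ largest ranks in $\x^*$, so its value is $\GGI(\dd(\x^*))$. By Lemma~\ref{lem:kernel}, lowering its entries outside $C_\tau$ gives a $\tau$-admissible vector $\uu'$, whose value is no larger. List the agents with $u'_a>\tau$ by non-increasing caps. This sequence is enumerated in Step 2, and $\uu'$ is feasible for it in Step 3. The best value found is thus at most the optimum.

\emph{Complexity analysis.} By Lemma~\ref{lem:helly}, realizability in Step 3 amounts to one condition for each pair of agents of opposite sexes:
\begin{itemize}
\item if neither agent is in the sequence, the condition does not involve the variables and is checked directly;
\item for $a_i$ and an agent $b$ outside the sequence, it is the domain restriction $t_i\ge f_{a_ib}(\tau)$;
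\item for $a_i$ and $a_j$, it is the link $t_i\ge f_{a_ia_j}(t_j)$.
\end{itemize}
The inequalities $t_i\ge t_{i+1}$ are links, and $t_k\ge\tau$ is a domain restriction. For $k=0$ only the direct check is needed. For $k\ge1$, Proposition~\ref{prop:links} with $\psi_i=\lambda_id$ performs Step 3 in time $2^{O(K)}K^{4K}n^2$. There are $n$ values of $\tau$, and at most $(2K^2)^K$ sequences for each. Steps 1 and 4 take $O(n^3)$. The total is $2^{O(K)}K^{6K}n^3$.
\end{proof}

\begin{remark}
This section does not use the inequalities $\lambda_i\ge\lambda_{i+1}$. Theorem~\ref{thr:fpt} therefore holds for every ordered weighted average whose weights are non-negative and vanish beyond position $K$.
\end{remark}

\section{Conclusion}

Minimizing a GGI over stable marriages takes cubic time for every fixed number $K$ of non-zero weights, with a multiplicative factor $2^{O(K)}K^{6K}$. For any number of weights, the problem has an approximation scheme whose exponent is of order $1/\sqrt\varepsilon$. Under SH, neither exponent can be lowered by a polynomial factor, even for the classical Gini weights applied to ranks.

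Our lower bounds leave two questions open. They do not exclude an exact algorithm in $2^{O(K)}n^{O(1)}$, which would require avoiding both the ordering of the candidates and the branching of Lemma~\ref{lem:sparse}. Nor do they exclude a scheme in $f(\varepsilon)\,n^{O(1)}$ for arbitrary non-increasing weights; Theorem~\ref{thr:ptas} provides one for the classical Gini weights.

\end{document}
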